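# Unbiased Mutation Needs Superpolynomially Many Evaluations to Find Maximum Cliques in the Worst Case

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The maximum clique problem is the standard example of an NP-hard problem with polynomial black-box complexity. We show that this anomaly disappears for unary unbiased algorithms, the usual model of mutation-based search. The objective function returns the size of a clique and the same value for all non-cliques, and the search starts at the empty clique. We construct graphs on $n$ vertices on which every unary unbiased algorithm needs $n^{\Omega((\log n/\log\log n)^{1/4})}$ expected evaluations to find a maximum clique. The bound is unconditional and holds for algorithms with unlimited memory and computing power.

Two upper bounds, which also count only evaluations, complement it. With two-parent operators, $\mathcal O(n^2)$ expected evaluations suffice on every graph. With mutation alone, polynomially many suffice with high probability on any graph whose vertex pairs have been randomly flipped at a constant rate.

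**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Theory, Algorithms

## 1. INTRODUCTION

A *clique* of a graph $G$ is a set of pairwise adjacent vertices, and we look for one of largest size. We identify sets of vertices with bit strings of length $n$. Following Jerrum [15] and Storch [17], a search heuristic starts at the empty set and sees the graph only through

$$f_G(x):=\begin{cases}|x|&\text{if $x$ is a clique,}\\-\infty&\text{otherwise.}\end{cases}$$

Its cost is the number of evaluations, or *steps*, until it first creates a maximum clique.

Storch [17] compared four ways of leaving local optima of $f_G$: global mutations, restarts, populations, and the acceptance of worse solutions. Each leads to a polynomial cost on planar graphs. The Metropolis algorithm even attains $\Theta(n^2)$, which no black-box algorithm can improve. Can some combination of such strategies, however ingenious, be efficient on all graphs?

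Neither NP-hardness nor ordinary black-box complexity rules this out. An algorithm may query all pairs, compute a maximum clique for free, and finish after $\binom n2+1$ steps [13]. Examples of this kind were one reason for Lehre and Witt [16] to introduce *unbiased* algorithms, whose variation operators treat all bit positions and both bit values alike. Every unbiased operator with one parent flips $r$ uniformly chosen bits, for a random $r$ [10, Lemma 1]. The following scheme therefore covers all unary unbiased algorithms.

**ALGORITHM 1. Unary unbiased algorithm**

1. Let $x_0:=\emptyset$.
2. In step $t\ge1$, choose a parent $t'<t$ and a number $0\le r\le n$. The choice may depend on random bits, on all earlier choices, and on all function values seen.
3. Create $x_t$ by flipping a uniformly random set of $r$ bits of $x_{t'}$. Receive $f_G(x_t)$ and go to 2.

The start at the empty clique matters, since from a random start it can be hard to find any clique at all. The scheme includes arbitrary adaptive mutation rates, temperatures and restarts. It also includes populations of any size whose selection depends on function values and ancestry. It does not include direct comparisons of bit strings, such as the duplicate test used in [17]. Section 7 shows that this exclusion is necessary.

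We prove the following bounds (Theorem 14).

| Operators | Graphs | Number of steps |
|---|---|---|
| unary unbiased | worst case | $n^{\Omega((\log n/\log\log n)^{1/4})}$ in expectation |
| unary unbiased | any graph, perturbed at a constant rate | $n^{\mathcal O(1)}$ with high probability |
| binary unbiased | worst case | $\Theta(n^2)$ in expectation |

The first row is the main result. To our knowledge, the best previous lower bound for all unary unbiased algorithms on this problem was the $\Omega(n^2)$ bound of [17].

Superpolynomial bounds are known for particular heuristics. Jerrum [15] and Chen, Mossel, and Zadik [7] proved them for the Metropolis process on planted cliques. Chen, Mikulincer, Reichman, and Wein [6] obtained worst-case bounds of the form $\exp(n^{\Omega(1)})$, even for approximation and for adaptive temperatures. These bounds are larger than ours but concern one family of algorithms. Dang, Opris, and Sudholt [8] separated crossover from elitist mutation-based algorithms on specially designed multi-objective functions.

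The full class of Algorithm 1 is much stronger than such heuristics. Doerr, Doerr, and Kötzing [9] showed that it solves an NP-hard subclass of the partition problem in $\mathcal O(n\log n)$ steps. By Section 7, it also solves planted clique instances in polynomially many steps. We refer to [12] for a survey of the model.

Our graphs hide $L$ secrets, each from a set of size $n^{\Omega(1)}$. A large clique fixes the secrets, and in a maximum clique all of them are zero. To change the secret of level $c+1$, an algorithm must shrink its clique so far that the secret of level $c$ is lost. To recognize a zero at level $c+1$, it must first find the zero at level $c$ again. The costs of the $L$ levels therefore multiply.

Several ingredients are borrowed:

- the encoding of consistent local views as cliques, from Feige et al. [14];
- secret sharing with pairwise checks through bivariate polynomials, from Ben-Or, Goldwasser, and Wigderson [4];
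- the evaluation of a function on shares, from Beaver and Feigenbaum [3];
- parity gadgets and their analysis by pebbles, from Cai, Fürer, and Immerman [5].

What we add is the nesting of the levels and its analysis against an algorithm that can return to any earlier search point.

Sections 2 and 3 give the construction. Sections 4 and 5 reduce Algorithm 1 to a guessing game, which Section 6 analyzes. Section 7 contains the upper bounds, Section 8 combines the results, and Section 9 concludes.

## 2. PRELIMINARIES

Fix an integer $L\ge4$ and put

$$g:=L^2,\qquad J:=2L,\qquad d_0:=3L^3,\qquad \tau_0:=d_0+2J,\qquad D:=(J+6)d_0,$$

$$\tau_c:=(L+1-c)(g+2J)\quad(1\le c\le L+1),\qquad d_c:=\tau_c-2J=\tau_{c+1}+g\quad(1\le c\le L).$$

Let $q$ be the smallest power of two above $6L^8$, let $\mathbb F:=\mathbb F_q$, and let $m:=g^2qd_0$. Then

$$0=\tau_{L+1}<\dots<\tau_1\le2L^3<d_0<\tau_0\le2d_0<D/2,\qquad D<m,$$

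and $2d_c+gL\le2d_0$ for $1\le c\le L$.

**Sites.** There are $Lm$ *sites*, divided into groups $I_1,\dots,I_L$ of size $m$. Each site $i$ receives its own monic irreducible quadratic $p_i$ over $\mathbb F$. This is possible because $Lm=3L^8q\le(q^2-q)/2$.

For a set $O$ of sites, the Chinese remainder theorem identifies the polynomials of degree less than $2|O|$ with their tuples of residues modulo the $p_i$, $i\in O$. The same holds in two variables, with degree less than $2|O|$ in each and residues modulo $(p_i(y),p_j(z))$ for $i,j\in O$.

**States and secrets.** Let $\mathcal P_d$ be the space of symmetric polynomials in $\mathbb F[y,z]$ of degree less than $2d$ in each variable. We write $[y^l]P$ for the coefficient of $y^l$ in $P$. For $1\le c\le L$, $P\in\mathcal P_{d_c}$, and $0\le a<L$, define

$$\Phi_a(P):=\sum_{l=0}^{L-1}z^{gl}\,[y^{aL+l}]P .$$

This polynomial in $z$ has degree less than $2d_0$. The *secret* of $P$ is

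$$s(P):=\big([z^k]\Phi_a(P)\big)_{0\le a<L,\ g\le k<g+gL}\ \in\ S:=\mathbb F^{g^2}.$$

A *state of level $c$* consists of $P_c\in\mathcal P_{d_c}$ and $Q_{c,0},\dots,Q_{c,L-1}\in\mathcal P_{d_0}$ such that

$$Q_{c,a}(0,z)=\Phi_a(P_c)\qquad\text{for all }a.\tag{1}$$

Its secret is $s(P_c)$. Every $P_c$ occurs in such a state: with $\varphi=\Phi_a(P_c)$, take $Q_{c,a}=\varphi(y)+\varphi(z)-\varphi(0)$. A *state* consists of one state of each level $1,\dots,L$. The states form a vector space.

**Labels.** A site of $I_b$ *sees* all $Q_{b,a}$ and all $P_c$ with $c\ge b-1$. Let

$$U_c:=I_1\cup\dots\cup I_{\min\{c+1,L\}}.$$

Every site in $U_c$ sees $P_c$, and no site outside $U_c$ sees any polynomial of level $c$.

The *label* $\lambda_i(\xi)$ of a state $\xi$ at site $i$ lists the residues modulo $p_i(y)$ of the polynomials seen by $i$. Let $\Lambda_i$ be the vector space of all such labels.

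For sites $i<j$, the *trace* of $\xi$ on $\{i,j\}$ lists the residues modulo $(p_i(y),p_j(z))$ of the polynomials seen by both. The trace is a linear function of $\lambda_i(\xi)$. By symmetry of the polynomials, it is also a linear function of $\lambda_j(\xi)$. Labels at $i$ and $j$ are *compatible* if they give the same trace. A family of labels is *consistent* if its members lie at distinct sites and are pairwise compatible.

The first lemma says that many consistent labels determine the polynomials.

**LEMMA 2.**

1. *Consider one of the polynomials of a state, ranging over $\mathcal P_d$. If at least $d$ sites of a consistent family see it, then exactly one member of $\mathcal P_d$ has all the residues that the family records for it.*
2. *A consistent family of at least $d_0$ labels on $I_b$ consists of labels of a single state. It determines all polynomials seen by $I_b$.*
3. *Two different labels at $i\in I_b$ give the same trace on $\{i,j\}$ for fewer than $d_0$ sites $j\in I_b$.*

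PROOF. Part 1. Let $O$ be the set of sites in question. There is a unique polynomial $R$ with $\deg_yR<2|O|$ and the recorded residues, and it satisfies $\deg_zR<2d$. For all $i,j\in O$ we have

$$R(y,z)\equiv R(z,y)\pmod{(p_i(y),p_j(z))}.$$

For $i\ne j$ this is compatibility. For $i=j$ it holds because each label comes from a symmetric polynomial. Both sides have degree less than $2|O|$ in each variable, so they are equal. Hence $R\in\mathcal P_d$.

Part 2. Part 1 determines the polynomials seen by $I_b$. The difference $Q_{b,a}(0,z)-\Phi_a(P_b)$ has degree less than $2d_0$. By symmetry, its residue modulo $p_i(z)$ depends only on the label at $i$. This residue is zero because that label belongs to some state. So the difference vanishes, and (1) holds at level $b$. The other levels can be completed because every $P_c$ occurs in a state of level $c$.

Part 3. For some polynomial, the two residues differ by a nonzero $A(z)+yB(z)$ with $\deg A,\deg B<2d_0$. Equal traces on $\{i,j\}$ require $p_j$ to divide both $A$ and $B$. $\square$

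In contrast, few labels say nothing about a secret.

**LEMMA 3.** *Let $1\le c\le L$, let $O$ be a set of at most $\tau_{c+1}$ sites, and let $s\in S$. There is a state of level $c$ with secret $s$ whose polynomials vanish modulo $p_i(y)$ for every $i\in O$.*

PROOF. Let $W:=\prod_{i\in O}p_i$. Since $W(0)\ne0$, there are polynomials $B_a(z)$ of degree less than $gL$ such that the coefficients of $WB_a\bmod z^{gL}$ form the $a$-th block of $s$. Write

$$B_a=\sum_{l<L}z^{gl}R_{aL+l}(z),\qquad\deg R_{aL+l}<g.$$

Again because $W(0)\neq0$, there is a polynomial $C(y,z)$ of degree less than $g$ in each variable with

$$W(y)C(y,z)\equiv\sum_{l<g}y^lR_l(z)\pmod{y^g}.$$

Define

$$P_c:=W(y)W(z)\big(z^gC(y,z)+y^gC(z,y)\big),$$

$$Q_{c,a}:=W(y)W(z)\big(y^gB_a(y)+z^gB_a(z)\big)/W(0).$$

These polynomials are symmetric and divisible by $W(y)$. Their degrees in each variable are less than $2\tau_{c+1}+2g=2d_c$ and $2\tau_{c+1}+g+gL\le2d_0$, respectively. For $l<g$ we have $[y^l]P_c=z^gW(z)R_l(z)$. Thus $\Phi_a(P_c)=z^gWB_a=Q_{c,a}(0,z)$, and the secret is $s$. $\square$

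Define $\nu:S\to\mathbb F_2$ by $\nu(0)=0$ and $\nu(s)=1$ otherwise. Fix a nonzero $\mathbb F_2$-linear map $\ell:S\to\mathbb F_2$. For a state $\xi$, let

$$\chi_1(\xi):=\nu(s(P_1)),\qquad\chi_b(\xi):=\nu(s(P_b))+\ell(s(P_{b-1}))\quad(2\le b\le L).$$

So $\chi_b$ tests the secret of level $b$ for zero and masks the answer with one bit of the preceding secret.

**LEMMA 4.** *There are functions $\theta_i:\Lambda_i\to\mathbb F_2$ with $\theta_i(0)=0$ such that, for every state $\xi$ and every $b$,*

$$\sum_{i\in I_b}\theta_i(\lambda_i(\xi))=\chi_b(\xi).$$

PROOF. Consider

$$E(y):=1-\prod_{a<L}\ \prod_{g\le k<g+gL}\Big(1-\big([z^k]Q_{b,a}\big)^{q-1}\Big).$$

Its degree is less than $2g^2qd_0=2m$, and (1) gives $E(0)=\nu(s(P_b))\in\{0,1\}$. Choose an $\mathbb F_2$-linear map $\psi:\mathbb F\to\mathbb F_2$ with $\psi(1)=1$, and put $P_0:=0$. Then

$$\chi_b(\xi)=\psi(E(0))+\ell(s(P_{b-1})).$$

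The right side is $\mathbb F_2$-linear in $(E,P_{b-1})$. Both polynomials have $y$-degree less than $2m$, so reduction modulo the $p_i(y)$, $i\in I_b$, is injective on such pairs. Hence the right side is a sum over $i\in I_b$ of $\mathbb F_2$-linear functions of the two residues modulo $p_i(y)$. These residues are determined by $\lambda_i(\xi)$, and they vanish when this label is zero. $\square$

## 3. THE HARD GRAPHS

Arrange each group $I_b$ in a cycle. Join two of its sites by a *wire* if their cyclic distance is at most $D/2$. Every site then has $D$ wires, and a group stays connected when fewer than $D/2$ sites are removed.

The graph $H$ has a vertex $(i,\lambda,\beta)$ for every site $i$, every label $\lambda\in\Lambda_i$, and every assignment $\beta$ of bits to the wires at $i$ whose sum is $\theta_i(\lambda)$. Two vertices are adjacent if all of the following hold:

- their sites differ;
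- their labels are compatible;
- if a wire joins their sites, they assign it the same bit.

Let $N$ be the number of vertices of $H$.

**LEMMA 5.**

1. *$N\le q^{26L^4}$.*
2. *The maximum cliques of $H$ have size $Lm$. The polynomials $P_1,\dots,P_L$ determined by a maximum clique all have secret zero.*

PROOF. Part 1. There are at most $q^2$ sites. A label consists of at most $2L$ residues with at most $4d_0$ coefficients each, so $|\Lambda_i|\le q^{24L^4}$. Each label has $2^{D-1}\le2^{12L^4}\le q^{L^4}$ bit assignments.

Part 2. A clique has at most one vertex per site, and the vertices $(i,0,0)$ form a clique of size $Lm$. In any clique of this size, add up the bits of all vertices on $I_b$. Every wire is counted twice, so Lemmas 2 and 4 give $\chi_b=0$. Hence $s(P_1)=0$, and $s(P_{b-1})=0$ implies $s(P_b)=0$. $\square$

For $n\ge q^{53L^4}$, let $G_n$ be $H$ together with $n-N$ isolated vertices. Then $4N\le\sqrt n$, so $G_n$ has fewer than $n$ edges.

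## 4. FROM MUTATIONS TO PEBBLES

An algorithm that moves far away from all cliques of $G_n$ is unlikely ever to return. This allows us to replace Algorithm 1 by a game on $H$.

A *bag* is a set of pebbles lying on vertices of $H$. It is *$k$-consistent* if its labels become consistent after deleting at most $k$ pebbles.

**GAME 6. Pebble game**

The player grows a tree of *positions*, each with a bag. The bag of the root is empty. A move selects any existing position and creates a child in one of two ways.

1. Remove a chosen pebble from the bag.
2. If the bag is $(J-1)$-consistent, choose a site and add a pebble on a uniformly random vertex of that site.

For any two pebbles of the new bag, the player learns whether their vertices are equal, whether they are adjacent, and whether their labels are compatible. The player wins if some bag contains a maximum clique of $H$.

Every bag in this game is $J$-consistent.

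**LEMMA 7.** *Suppose that a unary unbiased algorithm creates a maximum clique of $G_n$ within $T$ steps with probability $p$. Then some strategy wins the pebble game with probability at least $p-2Tn^{-L/4}$ and makes at most $4LT$ moves in expectation.*

PROOF. *Long jumps.* Let $w$ be a fixed vertex set and $F$ a uniformly random set of size $r$, where $L<r\le n/2$. We claim that

$$\Pr[w\oplus F\text{ is a clique}]\le2n^{-L/4}.\tag{2}$$

First, $(r/n)^{r/2}\le n^{-L/4}$. This is immediate for $r\le\sqrt n$. For larger $r$ the left side is at most $2^{-\sqrt n/2}$, which suffices because $n\ge q^{53L^4}$.

The probability that $w\oplus F$ is a single vertex is at most $n(r/n)^r\le n^{-L/4}$. All other cliques lie in $V(H)$, and for them $F\setminus V(H)$ must equal $Y:=w\setminus V(H)$. If $|Y|\ge r/2$, this has probability at most $(r/n)^{r/2}$. Otherwise at least half of $F$ must lie in $V(H)$, which has probability at most $2^r(N/n)^{r/2}\le n^{-r/4}$. This proves (2).

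*A modified run.* Regard a flip of $r>n/2$ bits as a flip of $n-r$ bits followed by complementation. Step $t$ then uses a uniformly random set $F_t$ of some size at most $n/2$. Put $w_0:=\emptyset$ and $w_t:=w_{t'}\oplus F_t$, where $t'$ is the parent of $t$. The point $x_t$ is $w_t$ or its complement, and the choices of the algorithm determine which.

Call step $0$ *live*. A later step $t$ is live if its parent is live, $|F_t|\le L$, and $w_t$ becomes a clique after deleting at most $L$ vertices. In the modified run we answer $f_G(x_t)$ if $t$ is live and $x_t=w_t$. Otherwise we answer $-\infty$.

These answers depend only on the sets $F_t$ of size at most $L$ whose step has a live parent. Condition on those sets and on the random bits of the algorithm. The other sets $F_t$ are still independent and uniform of their given sizes.

We bound the probability that the answer in step $t$ is wrong. For live $t$ it is correct, because the complement of $w_t$ contains two isolated vertices. Otherwise let $u$ be the first step that is not live on the path from $0$ to $t$.

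Case 1: $|F_u|>L$. Fix all other sets and apply (2) to $F_u$.

Case 2: $|F_u|\le L$. Then $w_u$ is fixed, has at most $Lm+2L$ elements, and has Hamming distance more than $L$ from every clique. We have $x_t=w_u\oplus F$ for a random set $F$ whose distribution is invariant under permutations of the vertices. For $x_t$ to be a clique we need $L<|F|\le2Lm+2L\le n/2$. Condition on $|F|$ and apply (2).

Thus the first $T$ steps of the true and the modified run coincide, except with probability at most $2Tn^{-L/4}$.

*Simulation.* The player imitates the modified run. For every live step $t$, it keeps a position whose bag represents $w_t\cap V(H)$, and it records $w_t\setminus V(H)$ itself. This bag is $L$-consistent.

To draw a uniformly random vertex of $G_n$, the player picks one of the added vertices or a site, with the appropriate probabilities. In the second case it places a pebble. If the vertex was already drawn in this step, it returns to the preceding position and tries again. After $|F_t|\le L$ distinct draws, it removes all pairs of coinciding pebbles.

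Every placement is legal because $J=2L$. The player knows the subgraph induced by $w_t$, so it can decide whether $t$ is live and compute the answer. One step costs at most $2L$ placements in expectation and at most $2L$ removals. Whenever the two runs coincide and the algorithm succeeds, the player wins. $\square$

## 5. FROM PEBBLES TO KEYS

For $1\le c\le L$, a position is *$c$-pinned* if its bag occupies at least $\tau_c$ sites of $U_c$. Every position is $(L+1)$-pinned. An *epoch of level $c$* is a connected component of the $c$-pinned positions in the game tree. Its *top* is its position closest to the root. Since the tree grows by leaves, epochs never merge.

A $c$-pinned position is also $(c+1)$-pinned. So each epoch $e$ of level $c\le L$ lies in a unique epoch $e^+$ of level $c+1$. A move changes the number of occupied sites by at most one, and the sets $U_c$ increase with $c$. This gives the following fact.

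$(*)$ *At the top of an epoch of level $c+1$, at most $\tau_{c+1}$ sites of $U_c$ are occupied.*

A position is *$b$-framed* if its bag occupies at least $\tau_0$ sites of $I_b$. It is then $c$-pinned for every level $c\ge b-1$.

**LEMMA 8.**

1. *At a $c$-pinned position, $c\le L$, exactly one $P_c\in\mathcal P_{d_c}$ agrees with all but at most $J$ pebbles on $U_c$. It is the same throughout the epoch.*
2. *At a $b$-framed position, exactly one labelling of $I_b$ by the labels of a state agrees with all but at most $J$ pebbles on $I_b$. It is the same at adjacent $b$-framed positions. Its polynomials $P_c$, $c\ge b-1$, are those of Part 1.*

PROOF. Part 1. Delete at most $J$ pebbles to make the bag consistent. Lemma 2 then gives existence. Two candidates agree at $\tau_c-2J=d_c$ or more sites, so they are equal. For adjacent positions, the candidate of the larger bag is also a candidate of the smaller one.

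Part 2. The same argument applies with $\tau_0-2J=d_0$. The consistent part of the bag has at least $d_0$ pebbles on $I_b$. These determine $P_c$ in both parts of the lemma. $\square$

We call the labelling in Part 2 the *frame* of $I_b$. For an epoch $e$ of level $c\le L$, let $s(e)$ be the secret of its polynomial $P_c$. We will show that the pebble player can do no better than a player of the following game.

**GAME 9. Key game**

The player grows a tree of epochs, starting with a root of level $L+1$. Every epoch $e$ of level at least $2$ has a hidden *key* $\kappa_e$, drawn independently and uniformly from $S$.

1. The player is told $\rho(\text{root}):=\ell(\kappa_{\text{root}})$.
2. A move chooses an existing epoch $e^+$ of level $c+1\ge2$ and an element $\sigma(e)\in S$. It creates a child $e$ of level $c$ with secret $s(e):=\kappa_{e^+}+\sigma(e)$.
3. After this move the player is told $\rho(e):=\nu(s(e))+\ell(\kappa_e)$ if $c\ge2$, and $\rho(e):=\nu(s(e))$ if $c=1$.

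The player wins if some epoch of level $1$ and all its ancestors below the root have secret zero.

**LEMMA 10.** *For every pebble strategy with at most $T'$ expected moves, there is a key strategy that wins with at least the same probability and creates at most $T'$ epochs of level $1$ in expectation.*

PROOF. We run the pebble game with additional bookkeeping that does not influence it. The bookkeeping produces a *public record* from which all answers can be computed. We then show that a player of the key game can generate this record.

*Step 1: hiding the labels.* Give every epoch of level at least $2$ an independent uniform key. The keys can be drawn in advance, indexed by level and order of creation.

Attach a hidden state $\eta$ to every position. A position inherits $\eta$ from its parent, and the root starts from zero. At the top of an epoch $e$ of level $c+1$, where $1\le c\le L$, we add a state of level $c$ to $\eta$. We choose it by a fixed rule so that it has label zero at all occupied sites and the secret of $\eta$ at level $c$ becomes $\kappa_e$. Lemma 3 and $(*)$ make this possible.

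A pebble with label $\lambda$ at site $i$ has the *public label* $\lambda-\lambda_i(\eta)$. By the choice of the added states, this does not change during the life of the pebble. The true label of a new pebble is uniform on $\Lambda_i$ and independent of everything earlier and of all keys. The same therefore holds for its public label. Within a bag, public labels are equal or compatible exactly when the true labels are.

Let $e$ be an epoch of level $c\le L$. By linearity, Lemma 8 applied to the public labels yields the polynomial of $e$ minus the polynomial $P_c$ of $\eta$. Let $\sigma(e)$ be the secret of this difference. The part of $\eta$ at level $c$ is constant on $e^+$, so

$$s(e)=\kappa_{e^+}+\sigma(e),$$

as in the key game. Define $\rho(e)$ as in that game.

*Step 2: ghosts.* Suppose that a placement makes a position $b$-framed while its parent is not. We then add an auxiliary pebble, a *ghost*, at every site of $I_b$. It has the label of the frame and an independent, uniformly random bit assignment of the correct parity. The ghosts are passed on to children as long as these are $b$-framed. They do not count towards consistency, pinning or framing.

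We create the ghosts in the following order. Those on the $\tau_0$ occupied sites come first. The other sites of $I_b$ are connected by wires, so we can order them such that each but the last has a wire to a later one.

By linearity and Lemma 8, the public labels of the ghosts can be computed from those of the pebbles. They do not change either, because by $(*)$ no group in $U_c$ is framed when level $c$ of $\eta$ changes.

Let $e_c$ denote the epoch of level $c$ that contains the position. The frame satisfies

$$\chi_1=\rho(e_1)\quad\text{if }b=1,\qquad\chi_b=\rho(e_b)+\ell(\sigma(e_{b-1}))\quad\text{if }b\ge2.\tag{3}$$

*Step 3: hiding the bits.* Call pebbles and ghosts *items*. An item at site $i$ has $D$ *ports*. A port is a pair consisting of a wire $\{i,j\}$ and the trace that the label of the item gives on it. The public labels show which items of a position share a port.

Every port present at a position carries a hidden bit, its *pad*. When an item is created, a port of it is *fresh* if no item currently present has that port. A fresh port gets a new independent uniform pad. Other ports keep their pads. The *public bits* of an item are its bits plus the pads of the corresponding ports.

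The public record consists of the moves together with the public labels and public bits of all items. Equality and adjacency of vertices depend only on labels and on comparisons of bits at shared ports, where the pads cancel. So the record determines all answers of the pebble game.

Given all earlier events, the keys, its label and its pads, the public bits of a new item are uniform subject to having the sum

$$\pi:=\theta_i(\lambda)+(\text{sum of its $D$ pads}).$$

It remains to find the distribution of $\pi$, given the keys and the record so far. We distinguish three cases, which can be recognized from the record.

- **(a)** The item has a fresh port. Then $\pi$ is uniform.
- **(b)** An item with the same site and label is present. Then $\pi$ equals the sum of the public bits of that item.
- **(c)** The item is the last ghost of a frame of $I_b$. In the sum of $\pi$ over all $m$ ghosts of the frame, every pad occurs twice. By Lemma 4 this sum is $\chi_b$. Hence $\pi$ is determined by the record and (3).

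*Step 4: the cases are exhaustive.* Consider a new pebble at $i\in I_b$ to which (b) does not apply. At most $J+2$ items are already present at $i$. By Lemma 2, each shares fewer than $d_0$ ports with the new pebble. Any further port that is not fresh must belong to an item at the other end of its wire.

If the parent position is not $b$-framed, fewer than $\tau_0$ wires have an item at the other end. If it is $b$-framed, a port shared with an item that has the label of the frame is also a port of the ghost at $i$, and has already been counted. At most $J$ items on $I_b$ have other labels. In both situations, the number of ports that are not fresh is at most

$$(J+2)d_0+\tau_0<D.$$

So (a) applies.

The count for the unframed situation also covers the ghosts created on the $\tau_0$ occupied sites. Every later ghost except the last has a wire with no other item at either end, and hence a fresh port.

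*Step 5: the key strategy.* Given the keys and the record so far, the distribution of the next entry depends on the keys only through the values $\rho(e)$ of existing epochs. The key player therefore generates the record by the rules above and feeds the resulting answers to the pebble strategy. Whenever an epoch $e$ begins, it makes the move $(e^+,\sigma(e))$ and receives $\rho(e)$. Record and keys then have the same joint distribution as before. Each pebble move starts at most one epoch of level $1$.

Finally, suppose that a bag contains a maximum clique. Its position is $c$-pinned for every $c$. The polynomial of its epoch of level $c\le L$ agrees with the clique at $m-J\ge d_c$ or more sites, so it is the polynomial $P_c$ of the clique. By Lemma 5 all these epochs have secret zero, and the key player wins. $\square$

## 6. GUESSING THE KEYS

Let $M:=|\ker\ell|=q^{L^4}/2$.

**LEMMA 11.** *A strategy that creates at most $T'$ epochs of level $1$ in expectation wins the key game with probability at most $T'(2/M)^L$.*

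PROOF. Fix $s^*\in S$ with $\ell(s^*)=1$. Then $s^\circ:=s+\ell(s)s^*$ defines an $\mathbb F_2$-linear projection onto $\ker\ell$. For the root we adopt the convention $\nu(s(\text{root})):=0$.

We generate the keys in a different way. For every epoch $e$ of level at least $2$, draw $\kappa_e^\circ\in\ker\ell$ and $\rho(e)\in\mathbb F_2$ independently and uniformly. Complete the key by setting

$$\ell(\kappa_e):=\rho(e)+\nu(s(e)).$$

The key is still uniform and independent of the past, so the game is unchanged. The answers at levels $2$ and above are now just independent random bits.

If $s^\circ=0$, then $\nu(s)=\ell(s)$. For every epoch $e$ below the root we obtain

$$\nu(s(e))=\begin{cases}1&\text{if }\sigma(e)^\circ\ne\kappa_{e^+}^\circ,\\ \ell(\sigma(e))+\rho(e^+)+\nu(s(e^+))&\text{if }\sigma(e)^\circ=\kappa_{e^+}^\circ.\end{cases}$$

Let a referee compute each answer at level $1$ by this recursion. Call the comparison of $\sigma(e)^\circ$ with $\kappa_{e^+}^\circ$ the *test of $e$*. The values $\kappa^\circ$ affect the play only through these tests.

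For $c\le L$, let $Z_c$ be the number of distinct epochs of level $c$ that are ever tested. Let $Z_{L+1}$ be $1$ if a test at level $L$ finds equality, and $0$ otherwise. A win implies $Z_{L+1}=1$. An epoch of level $c+1$ contributes to $Z_{c+1}$ only if the test of one of its children finds equality.

Consider the $j$-th epoch created at level $c+1$, and fix all randomness except its value $\kappa^\circ$. As long as the tests against this value fail, they follow a fixed sequence of $k\le M$ distinct guesses. Here $k=0$ if the epoch is never created. The probability that some test finds equality is $k/M$. The expected number of tested children is at least

$$\frac{1+\dots+k}{M}+\frac{M-k}{M}\,k\ \ge\ \frac k2 .$$

Averaging over the other randomness and summing over $j$ gives

$$\mathrm E[Z_{c+1}]\le\frac2M\,\mathrm E[Z_c].$$

Since $\mathrm E[Z_1]\le T'$, the lemma follows. $\square$

## 7. SEMI-RANDOM GRAPHS AND CROSSOVER

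We first show that the lower bound does not survive random noise. Fix a constant $0<\varepsilon\le1/2$. Call a random graph with independent edges *semi-random* if there is a fixed set $K$ of at most $n/2$ vertices such that every pair not contained in $K$ is an edge with probability between $\varepsilon$ and $1-\varepsilon$.

This includes any graph whose pairs are flipped independently with probability $\varepsilon$. It also includes $G(n,1/2)$ with a planted clique of size at most $n/2$.

The idea of naming vertices by local statistics is due to Babai, Erdős, and Selkow [2]. Anastos, Kwan, and Moore [1] developed it for perturbed graphs. We use three statistics that mutations can measure.

**LEMMA 12.** *There is a unary unbiased algorithm that creates a maximum clique of a semi-random graph within $\mathcal O(n^{12})$ steps with probability $1-\mathcal O(n^{-1/2})$.*

PROOF. The *signature* of a vertex $v$ consists of its degree $\deg(v)$, the number $\operatorname{tri}(v)$ of triangles containing it, and the sum $\operatorname{sum}(v)$ of the degrees of its neighbors.

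*The signatures are distinct.* A sum of $k$ independent bits with success probabilities in $[\varepsilon,1-\varepsilon]$ takes any given value with probability $\mathcal O(k^{-1/2})$. Fix $u\ne v$ and expose all pairs that meet $\{u,v\}$. The two degrees agree with probability $\mathcal O(n^{-1/2})$.

Among the vertices outside $K\cup\{u,v\}$, let $A$ contain those adjacent to $u$ but not to $v$, and let $B$ contain those adjacent to neither. By Chernoff's bound, both sets have size $\Omega(n)$, except with probability $e^{-\Omega(n)}$.

Next expose all pairs except those inside $A$ and those between $A$ and $B$. Now $\operatorname{tri}(u)-\operatorname{tri}(v)$ is a constant plus the number of edges inside $A$, so it vanishes with probability $\mathcal O(1/n)$. After these edges are exposed, $\operatorname{sum}(u)-\operatorname{sum}(v)$ is a constant plus the number of edges between $A$ and $B$. It also vanishes with probability $\mathcal O(1/n)$. A union bound over $u$ and $v$ shows that all signatures are distinct with probability $1-\mathcal O(n^{-1/2})$.

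*Measuring a signature.* Starting from a stored point $\{v\}$, perform three successive one-bit flips. The function values begin with $(2)$, $(2,3)$, and $(2,1,2)$ with respective probabilities

$$\frac{\deg(v)}n,\qquad\frac{2\operatorname{tri}(v)}{n^2},\qquad\frac{\operatorname{sum}(v)+\deg(v)^2}{n^3}.$$

These are multiples of $n^{-3}$. By Hoeffding's inequality, $n^7$ repetitions determine them exactly, except with probability $e^{-\Omega(n)}$.

*Finding the clique.* A uniformly random member of a stored clique can be deleted by trying up to $n^2$ one-bit flips until the function value drops by one. Repeating this leaves a uniformly random member. The signatures of $n^2$ such samples reveal all members, so a clique can be *read* in $\mathcal O(n^9)$ steps.

The algorithm applies $n^3$ two-bit flips to the empty set and reads all edges obtained. It then knows the graph in terms of signatures and computes a maximum clique $C$. To extend a subset of $C$ by one vertex, it creates $n^2$ one-bit mutations and reads those that are cliques. Each sampling task fails with probability $e^{-\Omega(n)}$, and the total cost is $\mathcal O(n^{12})$. $\square$

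Suppose that an algorithm may test two search points for equality. It can then collect all singletons and use them as names in place of signatures. The same procedure now works on every graph. Our lower bound therefore cannot extend to arbitrary algorithms with a duplicate test.

We turn to crossover. A *binary unbiased* algorithm may also use operators with two parents, provided that their output distributions commute with all permutations of the positions and all exchanges of bit values [16, 11]. It, too, starts at the empty clique.

**LEMMA 13.** *For $n\ge3$, there is a binary unbiased algorithm that creates a maximum clique of every graph within $\mathcal O(n^2)$ expected steps.*

PROOF. We use two unbiased operators. The operator $\operatorname{step}(x,x')$, taken from [11], flips in $x$ one random bit in which $x$ and $x'$ differ. The operator $\operatorname{test}_k(x,x')$ returns $x$ if the Hamming distance of its parents is $k$, and the complement of $x$ otherwise.

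Obtain the full vertex set $V$ by complementing the empty set. Build a chain $C_0:=\emptyset$, $C_i:=\operatorname{step}(C_{i-1},V)$, and let $v_i$ be the vertex added to form $C_i$. For a singleton $x$, the point $\operatorname{test}_{i-1}(x,C_i)$ has value $1$ exactly when $x\subseteq C_i$. Binary search thus identifies $x$ in $\mathcal O(\log n)$ steps. By the coupon collector bound, all singletons are created and identified in $\mathcal O(n\log^2n)$ expected steps.

For each pair $i<j$, repeat $\operatorname{step}(\{v_i\},\{v_j\})$ until its value is not $0$. This takes two attempts in expectation and reveals whether the pair is an edge.

Finally, compute a maximum clique and assemble it vertex by vertex. From a subset $x$ of this clique, $\operatorname{step}(x,\{v_i\})$ adds a missing member $v_i$ with probability $1/(|x|+1)$, and the function value shows whether it did. $\square$

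## 8. BLACK-BOX COMPLEXITY

**THEOREM 14.** *Consider the objective functions $f_G$ and algorithms that start at the empty clique.*

1. *There is a constant $\gamma>0$ with the following property. For every sufficiently large $n$, there is a graph with $n$ vertices and fewer than $n$ edges on which every unary unbiased algorithm creates a maximum clique within $T$ steps with probability at most*
$$T\cdot n^{-\gamma(\log n/\log\log n)^{1/4}}.$$
*In particular, the unary unbiased black-box complexity of the maximum clique problem is at least $n^{\Omega((\log n/\log\log n)^{1/4})}$.*
2. *On the semi-random graphs of Section 7, a unary unbiased algorithm succeeds within $\mathcal O(n^{12})$ steps with probability $1-\mathcal O(n^{-1/2})$.*
3. *The binary unbiased black-box complexity of the maximum clique problem is $\Theta(n^2)$.*

PROOF. Part 1. Choose the largest $L$ with $q^{53L^4}\le n$, and take the graph $G_n$. Since $q=\Theta(L^8)$, we have $\log n=\Theta(L^4\log L)$. Hence

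$$L=\Theta\big((\log n/\log\log n)^{1/4}\big)\qquad\text{and}\qquad M/2=q^{L^4}/4=n^{\Omega(1)}.$$

By Lemmas 7, 10, and 11, the success probability is at most

$$4LT\,(2/M)^L+2Tn^{-L/4}=T\cdot n^{-\Omega(L)}.$$

This is at most $1/2$ for some $T=n^{\Omega(L)}$, which gives the bound on the expected number of steps.

Part 2 is Lemma 12.

Part 3. Lemma 13 gives the upper bound. By [17, Lemma 18], every black-box algorithm needs at least $(\binom n2+1)/2$ expected steps on some graph with a single edge. $\square$

## 9. CONCLUSIONS

On planar graphs, the Metropolis algorithm is asymptotically as good as any black-box algorithm [17]. On general graphs, no unary unbiased algorithm comes within a polynomial factor of the black-box complexity, whatever its mutation strengths, restarts, population size and acceptance rule. A second parent removes the gap.

Three questions remain open. First, we prove neither an exponential lower bound nor a quasi-polynomial upper bound, so the true unary complexity is undetermined. Second, the lower bound concerns exact optimization and says nothing about approximation. Third, Lemma 7 uses that all non-cliques have the same value, and we do not know whether a graded penalty for non-cliques makes mutation sufficient on all graphs.
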